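\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfX}{{\boldsymbol X}}
\newcommand{\bfY}{{\boldsymbol Y}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\fb}{{\mathfrak b}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Nm}{\operatorname{Nm}}

\begin{document}
\title{Nonlinear Queries and the Redundancy of\\ Locally Encodable Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source code is locally encodable if every compressed bit is a function of at most $\Delta$ source symbols. Equivalently, the labels of $n$ elements are to be recovered from nonadaptive yes/no queries on at most $\Delta$ elements each. With XOR queries, the number of queries per element exceeds the entropy by an amount that is exponentially small in $\Delta$, and Gallager's bound shows that it cannot be smaller. In this paper we determine the order of this redundancy when arbitrary queries are allowed. For almost every prior on $k$ labels it is $\exp(-\Theta(\Delta^k))$. For every algebraic prior it is either eventually zero or $\Theta(\Lambda^{-2\Delta})$, where $\Lambda$ is an explicit height of the prior. In particular, it is $\Theta(b^{-2\Delta})$ for a Bernoulli source whose parameter is a reduced fraction $a/b\ne 1/2$. For every prior that is not algebraic, it decays faster than any exponential.
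\end{abstract}

\section{Introduction}
Consider $n$ elements, each carrying one of $k$ hidden labels, drawn independently from a known prior $\bfp$. An oracle answers yes/no questions about small groups of elements. All questions are submitted at once, and the labels have to be reconstructed from the answers. At least about $nH(\bfp)$ questions are needed, where $H(\bfp)$ is the entropy. How many more are needed if no question may involve more than $\Delta$ elements?

Mazumdar and Pal \cite{MP} studied this problem as a model of crowdsourced clustering, and identified it with locally encodable source coding. For exact recovery of $\mathrm{Ber}(p)$ labels, $p<\frac12$, they analyzed XOR queries drawn from a regular ensemble \cite[Theorem 3]{MP}. Pang, Mahdavifar and Pradhan \cite{PMP}, using a result of Sason and Urbanke \cite{SU}, showed that $n(H(\bfp)+\epsilon)$ XOR queries of size $O(\log\frac1\epsilon)$ suffice. This order is optimal for XOR queries, since by Gallager's bound \cite{Gal} they always have $\epsilon=\Omega((1-2p)^{2\Delta})$.

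Much less is known about general queries. The converse in \cite[Theorem 5]{MP} applies to them, but it exceeds the entropy bound only when $4p(1-p)\Delta<1$. The work closest to ours is that of Montanari and Mossel \cite{MM}. They discovered that nonlinear gates can overcome Gallager's bound, and built sparse-graph codes that attain the entropy for a dense set of sources. For two labels, such a set is necessarily countable (see Theorem~\ref{thm:conv}). To our knowledge, $O(\log\frac1\epsilon)$ has remained the best query size for a general prior, with no matching converse.

We give a scheme and a converse that match. The answer depends on the arithmetic nature of the prior. For almost every prior the optimal query size is $\Theta((\log\frac1\epsilon)^{1/k})$, and for every algebraic prior we find the optimal $\epsilon$ up to a constant factor.

The idea of using a nonlinear gate to make the answers unbiased comes from \cite{MM}. What we add is a coding theorem that loses only a constant factor for algebraic priors when the gate is merely close to unbiased, and a determination of how close to unbiased a gate can be. Exact simulation of fair coins and dice from boundedly many biased flips was studied in \cite{FINNRS,SV}. Diophantine approximation has been used before for a different redundancy question, that of variable-to-variable codes \cite{BDS}.

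\section{Problem Setup and Source Coding View}
Let $\cX=\{0,\dots,k-1\}$, $k\ge2$. The label vector $\bfX\in\cX^n$ has i.i.d.\ entries with law $\bfp=(p_0,\dots,p_{k-1})$, where every $p_a>0$. We write $p_{\min}$ and $p_{\max}$ for the extreme entries of $\bfp$, and $H=H(\bfp)$. Entropies and $\log$ are in base $2$. Constants, including those in asymptotic notation, may depend on $\bfp$.

A query is an arbitrary $\{0,1\}$-valued function of at most $\Delta$ labels. A scheme consists of $m$ nonadaptive queries, with noiseless answers $\bfY\in\{0,1\}^m$, and a decoder that maps $\bfY$ to an estimate $\hat\bfX$. Its probability of error is $P_e=\Pr(\hat\bfX\ne\bfX)$.

\paragraph{Source coding view}
The map $\bfX\mapsto\bfY$ is a source code of rate $m/n$. Let $R_\Delta$ be the infimum of $\limsup_n m/n$ over all sequences of schemes with $P_e\to0$. The \emph{redundancy} is
\[
\epsilon_\Delta=R_\Delta-H .
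\]
Thus $n\to\infty$ first, and we then study the dependence on $\Delta$. A biased answer carries less than one bit, which leads to the following quantity.

\begin{definition}
The \emph{bias} of $g:\cX^\Delta\to\{0,1\}$ is $\mathbb E(-1)^{g(X_1,\dots,X_\Delta)}$. Let $\beta_\Delta$ be the least absolute value of the bias over all such $g$. It is nonincreasing in $\Delta$. The prior is \emph{balanced} if $\beta_\Delta=0$ for some $\Delta$.
\end{definition}

\begin{definition}
The prior is \emph{algebraic} if all its entries are algebraic numbers. In that case let $K=\mathbb Q(p_0,\dots,p_{k-1})$, let $\cO$ be its ring of integers, and let $\fa=\sum_ap_a\cO$, a fractional ideal of norm $\Nm(\fa)$. For each embedding $\sigma:K\to\mathbb C$ put $s_\sigma=\sum_a|\sigma(p_a)|$. The \emph{height} of $\bfp$ is
\[
\Lambda=\Nm(\fa)^{-1}\prod_\sigma s_\sigma .
\]
\end{definition}
The identity embedding has $s_{\rm id}=1$. For a rational prior, $\Lambda$ is the least common denominator of the entries.

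\paragraph{Contributions}
Our results are as follows.

\noindent 1. Querying scheme and converse (Sec.~\ref{sec:scheme} and \ref{sec:conv}). For every prior we bound $\epsilon_\Delta$ from both sides in terms of the least bias of a single query.

\noindent 2. Least bias (Sec.~\ref{sec:bias}). We determine $\beta_\Delta$ up to a constant factor for algebraic priors, and up to a constant factor in the exponent for almost all priors. The order of $\epsilon_\Delta$ follows.

\noindent 3. Two labels (Sec.~\ref{sec:two}). We characterize the priors for which queries of bounded size attain the entropy. Outside an explicit countable set of priors, our redundancy is exponentially smaller in $\Delta$ than that of every XOR scheme, including those of \cite{MP,PMP}.

\section{Main results and techniques}
\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a prior $\bfp$ with positive entries.
\begin{enumerate}
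\item[(a)] If $\bfp$ is balanced, then $\epsilon_\Delta=0$ for all large $\Delta$. Otherwise $\epsilon_\Delta>0$ for all $\Delta$.
\item[(b)] If $\bfp$ is algebraic and not balanced, then $\epsilon_\Delta=\Theta(\Lambda^{-2\Delta})$.
\item[(c)] If $\bfp$ is not algebraic, then $\epsilon_\Delta\le e^{-\omega(\Delta)}$.
\item[(d)] For Lebesgue-almost every $\bfp$, $\epsilon_\Delta=e^{-\Theta(\Delta^k)}$.
\end{enumerate}
\end{theorem}
The first assertion of (a) is essentially the result of \cite{MM}. We derive the theorem in Sec.~\ref{sec:bias} from the four theorems that follow.

\subsection{Nonlinear queries and exact recovery}\label{sec:scheme}
\noindent{\bf Querying scheme:} Fix $\ell\ge1$ and a gate $g:\cX^\ell\to\{0,1\}$ of bias $\pm\beta_\ell$. For $x\in\cX^n$, let $\phi(x)\in\mathbb F_2^{kn}$ have a one in position $(i,a)$ exactly when $x_i=a$. Let $A$ be a fixed $m\times kn$ binary matrix with at most $D_1$ ones per row, given by Lemma~\ref{lem:exp} below. The $j$th answer is
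\begin{equation}\label{eq:query}
Y_j=(A\phi(\bfX))_j\oplus g(\bfX_{U_j})\oplus g(\bfX_{V_j})\oplus\bigoplus_{r=1}^{D_2}\chi_{j,r}(X_{W_{j,r}}).
\end{equation}
The constants $D_1,D_2$ depend on $\bfp$ but not on $\ell$.

\noindent\emph{Random ensemble:} The index tuples $U_j,V_j\in\{1,\dots,n\}^\ell$, the indices $W_{j,r}\in\{1,\dots,n\}$ and the maps $\chi_{j,r}:\cX\to\{0,1\}$ are all independent and uniform.

\noindent\emph{Decoder:} Call a vector \emph{typical} if its type is within $\tau$ of $\bfp$ in every coordinate, for a small constant $\tau>0$. The decoder returns the typical vector consistent with $\bfY$, if there is exactly one.

\begin{theorem}\label{thm:ach}
There is a constant $D=D(\bfp)$ with the following property. For every $\ell\ge1$, every $R>H+\beta_\ell^4$ and all large $n$, there is a scheme with $\lceil Rn\rceil$ queries, each involving at most $2\ell+D$ elements, for which $P_e$ is exponentially small in $n$.
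\end{theorem}
The proof is in Section~\ref{sec:ach}. The reason for using two copies of $g$ is as follows. Two typical vectors with small correlation $\rho$ give the same answer with probability $\frac12+O(\beta_\ell^4+\rho^2)$, whatever the structure of $g$. Such pairs also lose $\Omega(\rho^2)$ in entropy, so a bounded number of extra terms in \eqref{eq:query} is enough to absorb the $\rho^2$.

\begin{remark}
Since $P_e$ is exponentially small, the standard device of coding groups of $\Theta(\log n)$ elements separately applies. It gives the same rate, $P_e\to0$, and decoding time polynomial in $n$ for fixed $\bfp,\ell,R$.
\end{remark}

\subsection{Lower bound (converse)}\label{sec:conv}
The next bound is Gallager's entropy argument \cite{Gal}, applied to arbitrary queries.
\begin{theorem}\label{thm:conv}
For every $\Delta$, $\epsilon_\Delta\ge H\beta_\Delta^2/(2\ln2)$.
\end{theorem}
\begin{proof}
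By Pinsker's inequality, each answer has entropy at most $1-\beta_\Delta^2/(2\ln2)$. By Fano's inequality,
\[
nH-1-P_e\,n\log k\le H(\bfY)\le m\Big(1-\frac{\beta_\Delta^2}{2\ln2}\Big).
\]
Let $n\to\infty$ and use $1/(1-x)\ge1+x$.
\end{proof}

\subsection{The least bias of a query}\label{sec:bias}
\begin{theorem}\label{thm:alg}
Let $\bfp$ be algebraic. Then $\Lambda>1$ and $\beta_\Delta=O(\Lambda^{-\Delta})$. Moreover, $\beta_\Delta\ge\Lambda^{-\Delta}$ whenever $\beta_\Delta\ne0$.
\end{theorem}

\begin{theorem}\label{thm:trans}
If $\bfp$ is not algebraic, then $\beta_\Delta\le e^{-\omega(\Delta)}$. For almost every $\bfp$, $\beta_\Delta=e^{-\Theta(\Delta^k)}$.
\end{theorem}
These are proved in Sections~\ref{sec:alg} and \ref{sec:trans}. In both cases most of the work lies in constructing the gate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\Delta\ge D+2$, Theorems~\ref{thm:ach} and \ref{thm:conv} give
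\[
\frac{H}{2\ln2}\,\beta_\Delta^2\le\epsilon_\Delta\le\beta_\ell^4,\qquad \ell=\Big\lfloor\frac{\Delta-D}2\Big\rfloor .
\]
Part (a) is immediate. Part (b) follows from Theorem~\ref{thm:alg}, because $4\ell\ge2\Delta-2D-2$. Parts (c) and (d) follow from Theorem~\ref{thm:trans}.
\end{proof}

\subsection{Two labels and comparison with XOR queries}\label{sec:two}
In this subsection $\bfp=(1-p,p)$.

\begin{corollary}\label{cor:bal}
We have $R_\Delta=H$ for some $\Delta$ if and only if $\theta=p/(1-p)$ is an algebraic unit whose minimal polynomial is congruent modulo $2$ to a power of $x+1$. If $p=a/b\neq\frac12$ is a reduced fraction, then $\epsilon_\Delta=\Theta(b^{-2\Delta})$.
\end{corollary}
The proof is at the end of Section~\ref{sec:alg}.

Now let $p<\frac12$. An XOR of at most $\Delta$ labels has bias at least $(1-2p)^\Delta$. By the proof of Theorem~\ref{thm:conv}, XOR schemes therefore have redundancy $\Omega((1-2p)^{2\Delta})$, which is Gallager's bound. For $p=1/10$ this is $\Omega(0.64^\Delta)$, whereas the optimum is $\Theta(0.01^\Delta)$. For $p=1/3$, Gallager's bound already has the order of the optimum. The next statement shows that the latter case is exceptional. A \emph{totally real Pisot number} is a real algebraic integer greater than $1$ whose other conjugates, if any, lie in $(-1,1)$.

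\begin{corollary}
Let $p<\frac12$. Unless $1/(1-2p)$ is a totally real Pisot number, $\epsilon_\Delta\le e^{-\Omega(\Delta)}(1-2p)^{2\Delta}$.
\end{corollary}
\begin{proof}
Put $\gamma=1-2p=p_0-p_1$. By Theorem~\ref{thm:main}, we need only treat algebraic $p$ and show that $\gamma>1/\Lambda$. Since $0\ne\gamma\in\fa$,
\[
\Nm(\fa)\le\prod_\sigma|\sigma\gamma|\le\gamma\prod_{\sigma\ne{\rm id}}s_\sigma ,
\]
so $\gamma\ge1/\Lambda$. Suppose both inequalities are equalities. The first gives $\fa=\gamma\cO$. As $1\in\fa$, the number $1/\gamma$ is an algebraic integer. The second shows that $\sigma p_1/\sigma p_0$ is a negative real for each $\sigma\ne{\rm id}$. Since $\sigma p_0+\sigma p_1=1$, both terms are real and $|\sigma\gamma|>1$. So $1/\gamma$ is a totally real Pisot number.
\end{proof}

\begin{remark}
These results concern large $\Delta$ and unrestricted query functions. We have not optimized $D$, and we do not determine the constant in the exponent of Theorem~\ref{thm:main}(d).
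\end{remark}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
We may assume $R\le H+2$. Put $m=\lceil Rn\rceil$ and
\[
D_1=\lceil10k/H\rceil,\qquad t_0=\frac{k}{1024\,eD_1^2}.
\]
Then $t_0\le H^2/(200ek)$ and $10t_0\le H$. Choose $D_2$ so that
\begin{equation}\label{eq:D2}
6(H+2)(1-t_0)^{D_2}\le p_{\min}^2 .
\end{equation}
Let $D=D_1+D_2$ and $\Delta=2\ell+D$. Each query \eqref{eq:query} involves at most $\Delta$ elements.

The matrix $A$ comes from a standard expansion argument for Gallager's ensemble \cite{Gal,SS}. We write $\wt$ for Hamming weight.

\begin{lemma}\label{lem:exp}
For large $n$ there is an $m\times kn$ matrix $A$ over $\mathbb F_2$, with at most $D_1$ ones per row, such that $\wt(z)\le\wt(Az)\le5\wt(z)$ whenever $\wt(z)\le2t_0n$.
\end{lemma}
\begin{proof}
Let $N=kn$. Take five independent uniform orderings of the $N$ columns. Cut each into consecutive groups of size $D_1$, the last possibly smaller, and make each group a row. This gives at most $Hn/2+5\le m$ rows, and we pad with zero rows. Every column has weight $5$, which gives the upper bound.

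Fix a set of $u\le2t_0n=N/(512eD_1^2)$ columns, and reveal its $5u$ positions one at a time. Call a position a \emph{repeat} if its group contains an earlier one. Given the past, this has probability at most $uD_1/(N-u)\le2uD_1/N$. So the probability that some such set has at least $2u$ repeats is at most
\[
\sum_u\Big(\frac{eN}u\Big)^u2^{5u}\Big(\frac{2uD_1}N\Big)^{2u}=\sum_u\Big(\frac{128eD_1^2u}{N}\Big)^u\le\sum_{u\ge1}4^{-u}<1 .
\]
If there are fewer than $2u$ repeats, at most $4u$ of the positions share their group with another. At least $u$ rows then meet the set exactly once.
\end{proof}

Say that $x\ne x'$ \emph{collide} if they produce the same answers. Let $s$ be their Hamming distance and $Q$ their joint type. Put $z=\phi(x)+\phi(x')$, which has weight $2s$, and $w=\wt(Az)$. For any distribution $Q$ on $\cX^2$, define
\[
t(Q)=\sum_{a\ne b}Q(a,b),\qquad
\psi(Q)=\mathbb E_{(Z,Z')\sim Q^{\otimes\ell}}(-1)^{g(Z)+g(Z')},\qquad
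\kappa(Q)=\psi(Q)^2(1-t(Q))^{D_2}.
\]
The random part of a query takes different values on $x$ and $x'$ with probability $(1-\kappa)/2$, independently over queries. Hence
\begin{equation}\label{eq:coll}
\Pr(x,x'\text{ collide})=\Big(\frac{1-\kappa}2\Big)^w\Big(\frac{1+\kappa}2\Big)^{m-w}.
\end{equation}
By Lemma~\ref{lem:exp}, $2s\le w\le10s$ when $s\le t_0n$. Let $t_1=\min\{t_0,1/(4ek^2\Delta^2)\}$. We consider three cases.

\emph{Case 1: $s\le t_1n$.} A collision requires each of the $w$ queries with $(Az)_j=1$ to have a random index among the $s$ positions where $x$ and $x'$ differ. This event depends on $(x,x')$ only through $z$, and has probability at most $(\Delta s/n)^{2s}$. There are at most $(ek^2n/s)^s$ choices of $z$. So the probability that any pair at distance at most $t_1n$ collides is at most
\[
\sum_{1\le s\le t_1n}(ek^2\Delta^2s/n)^s\le\tfrac13 .
\]

\emph{Case 2: $t_1n<s\le t_0n$.} A binomial probability is at most $1$, so \eqref{eq:coll} is at most
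\[
\binom mw^{-1}\le\Big(\frac wm\Big)^w\le\Big(\frac{10s}{Hn}\Big)^{2s}.
\]
There are at most $(ekn/s)^s$ vectors at distance $s$ from a given $x$. The expected number of vectors in this range that collide with $x$ is thus at most
\[
\sum_{t_1n<s\le t_0n}\Big(\frac{100eks}{H^2n}\Big)^s\le\sum_{s>t_1n}2^{-s}\le2^{1-t_1n}.
\]

\emph{Case 3: $s>t_0n$, with $x$ and $x'$ typical.} Let $H_Q$ be the conditional entropy of the second coordinate given the first under $Q$. For a given $x$, at most $2^{nH_Q}$ vectors $x'$ have joint type $Q$ with it. Since $0\le\kappa\le1$, the probability \eqref{eq:coll} is at most $((1+\kappa)/2)^{Rn}$. The expected number of these vectors that collide with $x$ is therefore at most $2^{nE(Q)}$, where
\[
E(Q)=H_Q-R+R\log(1+\kappa(Q)).
\]

First suppose that $t(Q)\ge t_0$ and both marginals of $Q$ equal $\bfp$. Then $H_Q=H-I$, where $I$ is the mutual information under $Q$. Let $\rho$ be the maximal correlation of $Q$, that is, the largest correlation coefficient between a function of the first coordinate and a function of the second. The Cauchy--Schwarz and Pinsker inequalities give
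\[
\rho^2\le\sum_{a,b}\frac{(Q(a,b)-p_ap_b)^2}{p_ap_b}\le\frac{\|Q-\bfp\otimes\bfp\|_1^2}{p_{\min}^2}\le\frac{(2\ln2)I}{p_{\min}^2}.
\]
By Witsenhausen's theorem \cite{Wit}, $Q^{\otimes\ell}$ has the same maximal correlation $\rho$. The function $(-1)^g$ has mean $\pm\beta_\ell$ and variance at most $1$, so $|\psi(Q)|\le\beta_\ell^2+\rho$. Thus $\psi(Q)^2\le2\beta_\ell^4+3I/p_{\min}^2$. By \eqref{eq:D2} and $\log(1+\kappa)\le2\kappa$,
\[
R\log(1+\kappa)\le\frac{p_{\min}^2}{3}\,\psi(Q)^2\le\beta_\ell^4+I .
\]
It follows that $E(Q)\le H+\beta_\ell^4-R<0$.

The function $E$ is continuous and does not depend on $n$. By compactness, there is $\tau>0$ such that $E(Q)\le-\tau$ whenever $t(Q)\ge t_0$ and both marginals are within $\tau$ of $\bfp$. Use this $\tau$ in the decoder. For each typical $x$, the expected number of collisions in Case 3 is then at most $(n+1)^{k^2}2^{-\tau n}$.

To finish, consider the probability over $\bfX$ that $\bfX$ is atypical or has a collision in Case 2 or 3. Its average over the ensemble is exponentially small. By Markov's inequality, it is at most twice this average with probability at least $\frac12$ over the ensemble. Case 1 excludes a set of schemes of probability at most $\frac13$. So some scheme has exponentially small $P_e$. \qed

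\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}
A \emph{form} is a homogeneous polynomial $F=\sum_\alpha F_\alpha u^\alpha$ in $u=(u_0,\dots,u_{k-1})$. Write $(\sum_au_a)^\Delta=\sum_\alpha M_\alpha u^\alpha$. Grouping the strings of $\cX^\Delta$ by type, we see that the possible biases are exactly the values $F(\bfp)$ of integer forms of degree $\Delta$ with
\begin{equation}\label{eq:adm}
|F_\alpha|\le M_\alpha,\qquad F_\alpha\equiv M_\alpha\pmod2\qquad\text{for all }\alpha.
\end{equation}

The lower bound is Liouville's inequality. Such a value $F(\bfp)$ lies in $\fa^\Delta$ and satisfies $|\sigma F(\bfp)|\le s_\sigma^\Delta$. If it is nonzero, then
\[
\Nm(\fa)^\Delta\le\prod_\sigma|\sigma F(\bfp)|\le|F(\bfp)|\prod_{\sigma\ne\rm id}s_\sigma^\Delta ,
\]
so $|F(\bfp)|\ge\Lambda^{-\Delta}$. The same argument for $p_0\in\fa$ gives $\Lambda\ge1/p_0>1$.

For the upper bound we first choose the value of the bias in $K$, and then realize it by a form satisfying \eqref{eq:adm}. Let $d=[K:\mathbb Q]$. Let $L_N$ be the set of values at $\bfp$ of integer forms of degree $N$. Let $F^0$ be the form of degree $\Delta$ with coefficients $M_\alpha\bmod2\in\{0,1\}$. Since all $\sigma p_a$ are nonzero,
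\begin{equation}\label{eq:F0}
|\sigma F^0(\bfp)|\le(\Delta+1)^k\max_a|\sigma p_a|^\Delta=o(s_\sigma^\Delta).
\end{equation}

\begin{lemma}\label{lem:lift}
There is $\eta>0$ such that the following holds for all large $\Delta$. If $\gamma\in p_0p_1L_{\Delta-2}$ and $|\sigma\gamma|\le\eta s_\sigma^\Delta$ for all $\sigma$, then $F^0(\bfp)+2\gamma$ is the bias of a function on $\cX^\Delta$.
\end{lemma}
\begin{proof}
Write $\gamma=p_0p_1G_1(\bfp)$, with $G_1$ an integer form of degree $\Delta-2$. We replace $G_1$ by a real form with small coefficients, and then round that form without changing its value.

The $d$ points $\sigma\bfp$ are distinct and lie on the hyperplane $\sum_au_a=1$. Taking products of linear forms, we get complex forms $E_\sigma$ of degree $d-1$ that equal $1$ at $\sigma\bfp$ and vanish at the other points. Let $\lambda_\sigma$ be the linear form with coefficients of modulus $1$ for which $\lambda_\sigma(\sigma\bfp)=s_\sigma$. Define
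\[
G_2=\operatorname{Re}\sum_\sigma G_1(\sigma\bfp)\,E_\sigma\cdot(\lambda_\sigma/s_\sigma)^{\Delta-d-1},
\]
where the real part is taken coefficientwise. The sum agrees with $G_1$ at every $\sigma\bfp$. So does its coefficientwise conjugate, because $G_1$ is real and the set of points is closed under conjugation. Hence $G_2-G_1$ vanishes at every $\sigma\bfp$.

We have $|G_1(\sigma\bfp)|/s_\sigma^{\Delta-d-1}=O(\eta)$. Coefficientwise in modulus, $\lambda_\sigma$ is bounded by $\sum_au_a$, and $u_0u_1E_\sigma$ by a constant times $(\sum_au_a)^{d+1}$. Therefore
\[
|(u_0u_1G_2)_\alpha|\le C\eta M_\alpha ,
\]
with $C$ independent of $\Delta$, $\eta$ and $\gamma$.

Any real form $F$ that vanishes at all $\sigma\bfp$ satisfies $\sum_\alpha F_\alpha\operatorname{Tr}_{K/\mathbb Q}(y\bfp^\alpha)=0$ for every $y\in K$. This linear system has rational coefficients. By nondegeneracy of the trace, its rational solutions are the rational forms of that degree vanishing at $\bfp$. So $F$ is a real linear combination of such forms. By Hilbert's basis theorem, the ideal of $\mathbb Q[u]$ generated by all rational forms vanishing at $\bfp$ is generated by finitely many integer forms $P_1,\dots,P_r$ vanishing at $\bfp$. These do not depend on $\Delta$. Thus $G_2-G_1=\sum_iP_iT_i$ for real forms $T_i$ of degree $\Delta-2-\deg P_i$.

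Round the coefficients of $T_i$ to obtain integer forms $T_i'$, and put
\[
G=u_0u_1\Big(G_1+\sum_iP_iT_i'\Big).
\]
This is an integer form with $G(\bfp)=\gamma$ and $|G_\alpha|\le C\eta M_\alpha+C'$, where $C'$ is the sum of the moduli of all coefficients of the $P_i$. Take $\eta=1/(4C)$ and $\Delta\ge4C'+2$. If $u_0u_1$ divides $u^\alpha$, then $M_\alpha\ge\Delta$, and so $2|G_\alpha|\le M_\alpha-1$. Otherwise $G_\alpha=0$. Hence $F^0+2G$ satisfies \eqref{eq:adm}.
\end{proof}

The next lemma is a standard consequence of Minkowski's theorem.
\begin{lemma}\label{lem:mink}
There is a constant $C_K$ with the following property. Let $\fb$ be a nonzero fractional ideal, and let $r_\sigma=r_{\bar\sigma}>0$ satisfy $\prod_\sigma r_\sigma\ge C_K\Nm(\fb)$. Then for every $y\in K$ there is $\gamma\in\fb$ with $|\sigma(\gamma-y)|\le r_\sigma$ for all $\sigma$.
\end{lemma}
\begin{proof}
Fix a $\mathbb Z$-basis $v_1,\dots,v_d$ of $\cO$, and let $W=\max_\sigma\sum_i|\sigma v_i|$. Under the embeddings $\sigma$, the ideal $\fb$ is a lattice of covolume proportional to $\Nm(\fb)$. If $C_K$ is large enough, Minkowski's theorem \cite[Ch.~I, \S5]{Neu} gives a nonzero $\gamma_0\in\fb$ with $|\sigma\gamma_0|\le r_\sigma/W$ for all $\sigma$. Write $y/\gamma_0=\sum_iy_iv_i$ with $y_i\in\mathbb Q$, and take $\gamma=\gamma_0\sum_i\lfloor y_i\rfloor v_i$.
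\end{proof}

We can now complete the proof of Theorem~\ref{thm:alg}. Since $\sum_ap_a=1$, the groups $L_N$ increase with $N$, and their union spans $K$ over $\mathbb Q$. So $q\cO\subseteq L_{N_1}$ for some fixed positive integers $q,N_1$. It follows that $q\fa^N=q\cO L_N\subseteq L_{N+N_1}$ for every $N$. Hence
\[
\fb=q\,p_0p_1\fa^{\Delta-2-N_1}\subseteq p_0p_1L_{\Delta-2},\qquad \Nm(\fb)=O(\Nm(\fa)^\Delta).
\]
Set $r_\sigma=\frac\eta2s_\sigma^\Delta$ for $\sigma\ne\rm id$, and $r_{\rm id}=C''\Lambda^{-\Delta}$. The product of these radii is $C''(\eta/2)^{d-1}\Nm(\fa)^\Delta$. For a large constant $C''$, Lemma~\ref{lem:mink} therefore gives $\gamma\in\fb$ with
\[
|\sigma(\gamma+F^0(\bfp)/2)|\le r_\sigma\qquad\text{for all }\sigma .
\]
By \eqref{eq:F0} and $\Lambda>1$, we have $|\sigma\gamma|\le\eta s_\sigma^\Delta$ for all $\sigma$ once $\Delta$ is large. Lemma~\ref{lem:lift} now gives $\beta_\Delta\le|F^0(\bfp)+2\gamma|\le2C''\Lambda^{-\Delta}$. \qed

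\begin{proof}[Proof of Corollary~\ref{cor:bal}]
By Theorem~\ref{thm:main}(a), we must decide when $\bfp$ is balanced. Suppose $F$ satisfies \eqref{eq:adm} and $F(\bfp)=0$. Then $\theta$ is a root of $F(1,x)$. This polynomial has leading and constant coefficients $\pm1$, and is congruent to $(x+1)^\Delta$ modulo $2$. By Gauss's lemma, the minimal polynomial of $\theta$ divides it in $\mathbb Z[x]$, and so $\theta$ has the stated properties.

Conversely, suppose $\theta$ has these properties, and let $\Delta>d$. Since $\theta$ is a unit,
\[
p_0p_1L_{\Delta-2}=p_0^\Delta\theta\,\mathbb Z[\theta]=p_0^\Delta\,\mathbb Z[\theta].
\]
Also $F^0(1,\theta)\equiv(1+\theta)^\Delta\equiv0$ modulo $2\mathbb Z[\theta]$. So $\gamma=-F^0(\bfp)/2$ lies in $p_0p_1L_{\Delta-2}$. By \eqref{eq:F0} and Lemma~\ref{lem:lift}, $\beta_\Delta=0$ for large $\Delta$.

Finally, the only positive rational unit is $1$. Thus $p=a/b\ne\frac12$ is not balanced, and Theorem~\ref{thm:main}(b) applies with $\Lambda=b$.
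\end{proof}

\section{Proof of Theorem \ref{thm:trans}}\label{sec:trans}
Let $\xi=(p_1,\dots,p_{k-1})$. All polynomials in this section belong to $\mathbb Z[x_1,\dots,x_{k-1}]$. Let $\|P\|$ be the sum of the moduli of the coefficients of $P$. Put $\size(P)=\deg P+\ln\|P\|$, with $\size(0)=0$. The size of a product is at most the sum of the sizes. We use the following theorem on transcendence type, due to Nesterenko \cite{Nes} for one variable and to Mikhailov \cite{Mik} in general.

\begin{theorem}[\cite{Nes,Mik}]\label{thm:type}
For almost every $\xi\in\mathbb R^{k-1}$ there is $C_0>0$ such that $|P(\xi)|\ge\exp(-C_0\size(P)^k)$ for every nonzero $P$.
\end{theorem}

Define the nonincreasing function
\[
\Gamma(T)=\sup_{y\in[0,1]}\ \min_{\size(P)\le T}|P(\xi)-y| .
\]
The first lemma turns approximation by polynomials into a gate.

\begin{lemma}\label{lem:gate}
There is $c>0$ such that $\beta_\Delta\le\Gamma(c\Delta)$ for all large $\Delta$.
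\end{lemma}
\begin{proof}
Let $c=\min\{\frac13,\frac14\ln\frac1{p_{\max}}\}$. Split the input into a prefix of length $N=\lceil\Delta/2\rceil$ and a suffix. The most likely type class of prefixes has probability at least $(N+1)^{-k}$. Its members all have the same probability $\mu\le p_{\max}^N$. Discard at most one member to get a set $\mathcal S$ of even cardinality $2B$. For large $\Delta$ we have $B\mu\ge\frac13(N+1)^{-k}$.

We now specify the sign $(-1)^g$. For prefixes outside $\mathcal S$ it does not depend on the suffix. Go through these prefixes in any order, and give each the sign opposite to the running sum of signed probabilities (either sign if that sum is zero). Their total contribution $\delta$ to the bias then satisfies $|\delta|\le p_{\max}^N$.

Write $-\delta/(2\mu)=v+y$ with $v\in\mathbb Z$ and $y\in[0,1)$. Choose $P$ with $\size(P)\le c\Delta$ and $|P(\xi)-y|\le\Gamma(c\Delta)$. For large $\Delta$, we have $\deg P\le\Delta-N$ and
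\[
\mu\|P+v\|\le\mu e^{c\Delta}+|\delta|/2+\mu\le3p_{\max}^{\Delta/4}\le B\mu .
\]
In $P+v$, replace each monomial $x_{a_1}\cdots x_{a_j}$ by the indicator that the suffix starts with $a_1,\dots,a_j$. This gives an integer-valued function $f$ of the suffix, with $|f|\le B$ and $\mathbb Ef=P(\xi)+v$. For each suffix $z$, give the sign $+$ to $B+f(z)$ prefixes in $\mathcal S$, and the sign $-$ to the other $B-f(z)$. The bias is
\[
\delta+2\mu(P(\xi)+v)=2\mu(P(\xi)-y),
\]
and $2\mu\le1$ for large $\Delta$.
\end{proof}

The pigeonhole principle produces polynomial values close to $0$.
\begin{lemma}\label{lem:dir}
Suppose that $r\ge1$ of the coordinates of $\xi$ are algebraically independent. There is $c_1>0$ such that, for every large $T$, some $P$ has $\size(P)\le T$ and $0<P(\xi)\le\exp(-c_1T^{r+1})$.
\end{lemma}
\begin{proof}
There are $M=\Theta(T^r)$ monomials of degree at most $T/2$ in those $r$ variables. Their combinations with coefficients in $\{0,\dots,\lfloor e^{T/4}\rfloor\}$ take more than $e^{TM/4}$ distinct values at $\xi$, all in $[0,Me^{T/4}]$. Let $P$ be the difference of the two with the closest values, signed so that $P(\xi)>0$. Then $\|P\|\le Me^{T/4}\le e^{T/2}$ and $P(\xi)\le Me^{T/4}/(e^{TM/4}-1)$.
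\end{proof}

To approximate an arbitrary target, we use such values as the place values of a number system.
\begin{lemma}\label{lem:digits}
Let $P_0=1,P_1,\dots,P_J$ have size at most $T$ and be positive at $\xi$. Suppose that $P_{i-1}(\xi)\le VP_i(\xi)$ for $1\le i\le J$, where $V\ge1$. Then $\Gamma(2T+\ln(JV))\le P_J(\xi)$.
\end{lemma}
\begin{proof}
Given $y_0\in[0,1]$, put $b_i=\lfloor y_{i-1}/P_i(\xi)\rfloor$ and $y_i=y_{i-1}-b_iP_i(\xi)$. Then $0\le y_i\le P_i(\xi)$ and $0\le b_i\le V$. The polynomial $\sum_{i=1}^Jb_iP_i$ takes the value $y_0-y_J$ at $\xi$. Its degree is at most $T$ and its norm is at most $JVe^T$.
\end{proof}

We are ready to prove the three bounds in Theorem~\ref{thm:trans}.

\emph{Priors that are not algebraic.} Some coordinate of $\xi$ is transcendental. Fix a large $T$, take $P$ from Lemma~\ref{lem:dir} with $r=1$, and let $\zeta=P(\xi)$. Apply Lemma~\ref{lem:digits} to $P_i=P^i$, with size bound $JT$ and $V=1/\zeta$. For large $J$ this gives $\Gamma(3JT)\le\zeta^J\le e^{-c_1JT^2}$. With $J=\lfloor c\Delta/(3T)\rfloor$, Lemma~\ref{lem:gate} yields $\beta_\Delta\le e^{-cc_1T\Delta/4}$ for all large $\Delta$. Since $T$ can be arbitrarily large, $\beta_\Delta\le e^{-\omega(\Delta)}$.

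\emph{Lower bound for almost every prior.} From now on let $\xi$ satisfy Theorem~\ref{thm:type}. Every bias equals $P(\xi)$, where
\[
P=F(1-x_1-\dots-x_{k-1},x_1,\dots,x_{k-1})
\]
and $F$ satisfies \eqref{eq:adm}. This polynomial is nonzero, because $P(0)=\pm1$. It has degree at most $\Delta$ and norm at most $(2k)^\Delta$. Hence $\beta_\Delta\ge\exp(-C_0(1+\ln(2k))^k\Delta^k)$.

\emph{Upper bound for almost every prior.} The coordinates of $\xi$ are algebraically independent, so Lemma~\ref{lem:dir} holds with $r=k-1$. Increase $C_0$ if necessary so that $\nu=c_1/C_0<1$. Apply that lemma with $T=(\lambda/C_0)^{1/k}$, together with Theorem~\ref{thm:type}. We find $\lambda_0>0$ such that, for each real $\lambda\ge\lambda_0$, some $P$ satisfies
\[
\size(P)\le(\lambda/C_0)^{1/k},\qquad e^{-\lambda}\le P(\xi)\le e^{-\nu\lambda}.
\]

Start from any $\lambda\ge0$. As long as the current value is at least $\lambda_0$, choose such a $P$ for it and add $\ln P(\xi)$ to it. The value stays nonnegative and is multiplied by at most $1-\nu$ in each step, so it ends in $[0,\lambda_0)$. The product $P_\lambda$ of the chosen polynomials (equal to $1$ if there are none) therefore satisfies
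\[
e^{-\lambda}\le P_\lambda(\xi)\le e^{\lambda_0-\lambda},\qquad
\size(P_\lambda)\le\sum_{i\ge0}\Big(\frac{(1-\nu)^i\lambda}{C_0}\Big)^{1/k}=C_1\lambda^{1/k}
\]
for a constant $C_1$. Apply Lemma~\ref{lem:digits} to $P_0,P_1,\dots,P_J$ with $V=e^{\lambda_0+1}$. For large $J$ it gives $\Gamma(3C_1J^{1/k})\le e^{\lambda_0-J}$. Taking $J=\lfloor(c\Delta/(3C_1))^k\rfloor$ and using Lemma~\ref{lem:gate}, we obtain $\beta_\Delta\le e^{-\Omega(\Delta^k)}$. \qed

\end{document}
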